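\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Supermodular Q Functions in Bayesian Persuasion:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In interactive driving, a lead vehicle can influence the lane choice of a connected vehicle through what it discloses about the road ahead. Paul and Aprem model this as dynamic Bayesian persuasion with average reward. Their main theorem states that a principal facing a monotonic agent has a supermodular optimal Q function. This paper contributes (i) a short proof of that theorem from summation by parts and one bounded monotone sequence, with no discounting and no convergence theorem for value iteration, and (ii) a necessary clarification of one hypothesis. Transitions must be stochastically increasing in the action as well as in the state. Paul and Aprem describe their assumptions in this way and rely on it in their proof, but their displayed formulas omit the action. A two-state example shows that the theorem is false without it.
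\end{abstract}

\section{Introduction}
A lead vehicle with live traffic data knows more than the vehicles that follow it, and it may prefer different lane choices from theirs. Bayesian persuasion \cite{kg} describes how such a principal can steer an agent by committing to a rule for sending signals. In the model of Paul and Aprem \cite{pa}, the interaction is repeated and the principal learns a Q function that assigns a value to each signal.

The main result of \cite{pa}, Theorem~1 there, says that this Q function is supermodular: the gain from sending a higher signal grows with the agent's state and with the hidden external state. Their learning algorithm imposes this property as a constraint. We give a shorter route to it. The contributions are:
\begin{enumerate}
\item \textbf{A short proof of supermodularity:} The running maximum of any solution of the Bellman equation leads to an increasing solution. For that solution, the gain from a higher signal is a sum of products of nonnegative increasing functions. The same argument covers optimal signaling and every monotone signaling strategy.
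\item \textbf{The hypotheses that the result needs:} We take transitions to be increasing in both state and action, as the discussion of assumptions in \cite{pa} does. Under the displayed formulas of \cite{pa} alone, we prove the external-state half of the theorem and refute the other half.
\end{enumerate}

\section{Related Work}
\paragraph{Dynamic Bayesian persuasion}
Persuasion was applied to driving in \cite{peng} and studied for sequential decisions in \cite{gan}. The model and the theorem considered here are due to \cite{pa}, which contains the only earlier proof that we know. It runs two inductions along undiscounted value iteration, quotes two characterizations of stochastic orders, and passes to the limit without proving convergence. We keep its plan of establishing monotonicity before supermodularity.

\paragraph{Structural results}
For ordinary Markov decision processes (MDPs), it is classical that the Bellman operator preserves increasing functions under stochastic monotonicity, and that supermodular rewards and tail sums then give a supermodular Q function \cite{serfozo}, \cite[Sec.~4.7]{puterman}; see also \cite{smith}. Our use of summation by parts comes from this theory. The average reward case is usually reached through vanishing discount \cite{sennott}, \cite[Sec.~8.11]{puterman} or through relative value iteration \cite{krishna}. Each needs a convergence argument of its own. For uncontrolled stochastically monotone chains, monotonicity of the relative value function is proved in \cite{glynn}.

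\paragraph{Order-preserving maps}
Iterating an order-preserving map from a subsolution is a standard way to obtain a fixed point. The closest argument to our Step~1 is \cite[Lemma~3]{gg}, which takes the limit inferior of a bounded orbit and then a second, monotone limit.

\paragraph{Novelty of this work}
We start the iteration at the running maximum of a solution. The iterates are then monotone and bounded from the outset, so the passage to average reward takes a few lines and needs no aperiodicity. We have not seen this starting point used for the purpose, although it is elementary and may be folklore. One explicit formula then replaces the second induction of \cite{pa}, and it also reveals the missing hypothesis.

\subsection*{Outline}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} examines the hypotheses on examples, and Section~\ref{sec:conclusion} concludes. The definitions and proofs are in the Appendix.

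\section{Problem formulation}\label{sec:model}
\subsection{System Model}
The model of \cite{pa} has the following ingredients.
\begin{itemize}
\item \textbf{State:} $s\in\mathcal S=\{0,\dots,S\}$, seen by both parties.
\item \textbf{External state:} $\theta\in\Theta=\{0,\dots,O\}$, drawn from the prior $\mu_s$ and seen by the principal only.
\item \textbf{Signal:} $g\in\mathcal G=\{1,\dots,G\}$, drawn from the principal's signaling strategy $\pi(\cdot|s,\theta)$.
\item \textbf{Action:} $a\in\mathcal A=\{1,\dots,A\}$, drawn from the agent's given policy $\rho(\cdot|s,g)$, written $\tilde\rho$ in \cite{pa}.
\item \textbf{Reward and transition:} the principal earns $R_P(s,\theta,a)$, and the next state is drawn from $P(\cdot|s,a)$.
\end{itemize}

\subsection{Signaling strategy of the principal}
The principal's average reward $\lambda$, Q function $Q_P$ and relative value $V_P$ are defined by the Bellman equation
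\begin{equation}\label{eq:bellman}
\lambda+Q_P(s,\theta,g)=\sum_a\rho(a|s,g)\Big[R_P(s,\theta,a)+\sum_{s'}P(s'|s,a)\sum_{\theta'}\mu_{s'}(\theta')V_P(s',\theta')\Big],
\end{equation}
together with one of
\begin{align}
V_P(s,\theta)&=\max_g Q_P(s,\theta,g),\label{eq:max}\\
V_P(s,\theta)&=\sum_g\pi(g|s,\theta)\,Q_P(s,\theta,g).\label{eq:pi}
\end{align}
Equation \eqref{eq:max} gives the optimal Q function, which is the target of the learning algorithm in \cite{pa}. The proof in \cite{pa} uses \eqref{eq:pi} and assumes that the strategies are monotone likelihood ratio (MLR) ordered in $s$ and $\theta$. We treat both forms. In \eqref{eq:pi} we need only that $\pi$ is \emph{monotone}, meaning stochastically increasing in $(s,\theta)$.

As in \cite{pa}, the Bellman equation is taken to have a solution, since otherwise $Q_P$ is undefined. This is automatic under the ergodicity assumed there, which we state as follows.
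\begin{enumerate}
\item[(C1)] Every stationary signaling strategy induces an irreducible chain on $\mathcal S$.
\end{enumerate}
Indeed, the average reward optimality equation of a finite MDP is solvable whenever every deterministic stationary policy has a single recurrent class \cite[Sec.~8.4]{puterman}. A fixed $\pi$ is the case of one available control. Theorem~\ref{thm:main} uses only solvability, and not (C1) itself.

\section{Structural Results}\label{sec:results}
\subsection{Supermodularity of the Q function}
Throughout, ``increasing'' means nondecreasing in each of the variables named. The assumptions are numbered as in \cite{pa}.
\begin{enumerate}
\item[(A1)] $R_P$ is increasing in $(s,\theta,a)$.
\item[(A2)] $R_P$ is supermodular in $(s,a)$ and in $(\theta,a)$.
\item[(A3)] $\mu_s$ is increasing in $s$ in the MLR order.
\item[(A4)] $P(\cdot|s,a)$ is stochastically increasing (a) in $s$ and (b) in $a$.
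\item[(A5)] The tail sums of $P(\cdot|s,a)$ are supermodular in $(s,a)$.
\item[(A6)] $\rho(\cdot|s,g)$ is stochastically increasing in $(s,g)$, and its tail sums are supermodular in $(s,g)$.
\end{enumerate}
The formula displayed for (A4) in \cite{pa} contains only part (a). Part (b) appears in words in the appendix of \cite{pa}, which explains (A4) and (A5) as saying that higher states \emph{and actions} make favourable next states more likely. Section~\ref{sec:counter} shows that it cannot be dropped.

\begin{theorem}\label{thm:main}
Under (A1)--(A6), the principal has an optimal Q function that is supermodular in $(s,g)$ and in $(\theta,g)$. Precisely, if \eqref{eq:bellman}, \eqref{eq:max} have a solution, then they have one with the same $\lambda$ for which
\[
Q_P(s,\theta,g+1)-Q_P(s,\theta,g)\quad\text{is increasing in }(s,\theta)\text{ for every }g<G.
\]
The same holds for \eqref{eq:bellman}, \eqref{eq:pi} with any monotone $\pi$, and in particular with any MLR ordered $\pi$.
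\end{theorem}

\subsection{Ergodic models and softmax signaling}
In an ergodic model the choice of solution does not matter. The result also extends to a principal who signals by the softmax of its own Q function, the rule proposed in \cite{pa}.

\begin{corollary}\label{cor}
Assume (A1)--(A6) and (C1).
\begin{enumerate}
\item[(i)] In both cases of Theorem~\ref{thm:main}, every solution $Q_P$ is supermodular in $(s,g)$ and in $(\theta,g)$.
\item[(ii)] For each $\tau>0$, there is a solution of \eqref{eq:bellman}, \eqref{eq:pi} with this supermodularity and with $\pi(g|s,\theta)\propto\exp(Q_P(s,\theta,g)/\tau)$.
\end{enumerate}
\end{corollary}

\section{Numerical Examples}\label{sec:examples}
\subsection{Bayesian persuasive driving}
In the two-lane model of \cite{pa}, a slow vehicle moves to the high speed range with probability $0.1$ in lane~1 and $0.7$ in lane~2. A fast vehicle stays in that range with probabilities $0.2$ and $0.8$. These transitions satisfy (A5) and both parts of (A4).

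The next two examples have $\mathcal S=\{0,1\}$, $\mathcal A=\mathcal G=\{1,2\}$ and a single external state, which we suppress. We write $w=V_P(1)-V_P(0)$.

\subsection{Failure without monotonicity in the action}\label{sec:counter}
Let
\begin{gather*}
R_P(s,a)=4s+a,\qquad P(1|s,1)=\tfrac34,\qquad P(1|s,2)=\tfrac14,\\
\rho(2|s,1)=0,\qquad \rho(2|0,2)=\tfrac9{10},\qquad \rho(2|1,2)=1.
\end{gather*}
Then (C1) and all of (A1)--(A6) hold, except (A4b). Take any strategy $\pi$ and any solution of \eqref{eq:bellman}, \eqref{eq:pi}. This includes \eqref{eq:max}, by choosing $\pi$ greedy.

Let $p_s$ be the resulting probability of action~2 in state $s$, and put $\delta=p_1-p_0\in[-1,1]$. In either state, replacing action~1 by action~2 changes the bracket in \eqref{eq:bellman} by $D=1-w/2$. Subtracting the equations for $V_P(1)$ and $V_P(0)$ gives $w=4+\delta D$, so
\[
D=-\frac{2}{2+\delta}<0 .
\]
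The gain $Q_P(s,2)-Q_P(s,1)$ equals $\frac9{10}D$ at $s=0$ and $D$ at $s=1$, and therefore strictly decreases. Thus no signaling strategy, optimal or otherwise, has a Q function that is supermodular in $(s,g)$.

\subsection{Failure for a nonmonotone signaling strategy}
Let the agent always play $a=g$, and let $R_P(s,a)=a$ and $P(1|s,a)=\frac12+\frac14s(a-1)$. All of (A1)--(A6) and (C1) hold. If the principal sends $g=2-s$, the next state is uniform from both states, so $w=-1$. Hence $Q_P(s,2)-Q_P(s,1)=1-s/4$, which decreases.

This strategy is the only persuasive recommendation for an agent who earns $1$ when $a=2-s$ and $0$ otherwise. So the ordering of $\pi$, assumed here and in the proof of \cite{pa}, cannot be removed or replaced by incentive compatibility alone.

\section{Conclusion}\label{sec:conclusion}
The supermodularity theorem of Paul and Aprem follows from two observations: (i) the running maximum of a solution of the Bellman equation is a subsolution, and (ii) the gain from a higher signal is built from nonnegative increasing functions by sums and products. The theorem requires transitions to be increasing in the action, and this condition should be displayed among its hypotheses.

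\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Basic definitions}
For a probability mass function $p$ on consecutive integers $\{m,\dots,M\}$, the tail sums are $\bar p(k)=\sum_{j\ge k}p(j)$.

\begin{definition}[Supermodularity]
A function $f(x,k)$ is supermodular in $(x,k)$ if $f(x,k+1)-f(x,k)$ is increasing in $x$ for each $k$.
\end{definition}

\begin{definition}[Stochastic and MLR orders]
We write $p\le_s q$ if $\bar p\le\bar q$. We write $p\le_r q$ if $q(i)p(j)\le p(i)q(j)$ whenever $i<j$.
\end{definition}

Summing the last inequality over $i<k\le j$ gives $(1-\bar q(k))\bar p(k)\le(1-\bar p(k))\bar q(k)$. Hence $p\le_r q$ implies $p\le_s q$.

Our one tool is summation by parts:
\begin{equation}\label{eq:abel}
\sum_k p(k)f(k)=f(m)+\sum_{k>m}\bar p(k)\,[f(k)-f(k-1)].
\end{equation}
It yields the \emph{averaging rule}: if $f(x,k)$ is increasing and $p_x$ is stochastically increasing in $x$, then $\sum_kp_x(k)f(x,k)$ is increasing in $x$. To see this, raise $x$ first in $f$, and then in $p_x$ using \eqref{eq:abel}.

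\subsection{Proof of Theorem~\ref{thm:main}}
Fix the $\lambda$ of the given solution. For $W:\mathcal S\to\mathbb R$, define in turn
\begin{align*}
F_W(s,\theta,a)&=R_P(s,\theta,a)-\lambda+\textstyle\sum_{j}P(j|s,a)W(j),\\
Q_W(s,\theta,g)&=\textstyle\sum_a\rho(a|s,g)F_W(s,\theta,a),\\
(TW)(s)&=\textstyle\sum_\theta\mu_s(\theta)V_W(s,\theta),
\end{align*}
where $V_W$ is obtained from $Q_W$ by \eqref{eq:max} or \eqref{eq:pi}. If $TW=W$, then $(Q_W,V_W)$ solves the Bellman equation. Conversely, the given solution provides the fixed point $H(s)=\sum_\theta\mu_s(\theta)V_P(s,\theta)$.

\subsubsection*{Step 1: To prove that $T$ has an increasing fixed point}
The map $T$ is built from averages and maxima. It is therefore continuous, preserves pointwise inequalities, and commutes with adding a constant. If $W$ is increasing, the averaging rule shows successively that so are $F_W$ (by A1, A4), $Q_W$ (by A6), $V_W$ (as a maximum, or since $\pi$ is monotone) and $TW$ (by A3).

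Let $U(s)=\max_{j\le s}H(j)$, the least increasing function above $H$. The function $TU$ is increasing and $TU\ge TH=H$, so $TU\ge U$. Choose a constant $c$ with $U\le H+c$. Since $T$ fixes $H+c$,
\[
U\le TU\le T^2U\le\cdots\le H+c .
\]
The limit $W$ of this sequence is increasing in $s$, and $TW=W$ by continuity.

\subsubsection*{Step 2: To prove that $Q_W$ is supermodular}
Apply \eqref{eq:abel} to the sum over actions, and then to the sum over next states:
\begin{multline}\label{eq:gain}
Q_W(s,\theta,g+1)-Q_W(s,\theta,g)=\sum_{a=2}^{A}\big[\bar\rho(a|s,g+1)-\bar\rho(a|s,g)\big]\\
\times\Big(\big[R_P(s,\theta,a)-R_P(s,\theta,a-1)\big]
+\sum_{j=1}^{S}\big[\bar P(j|s,a)-\bar P(j|s,a-1)\big]\big[W(j)-W(j-1)\big]\Big).
\end{multline}
Each of the four square brackets is nonnegative and increasing in $(s,\theta)$: the first by (A6), the second by (A1) and (A2), the third by (A4b) and (A5), and the fourth by Step~1. Sums and products of nonnegative increasing functions are increasing, so $Q_P=Q_W$ is the required solution. \qed

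\subsection{Discussion of assumptions}
\begin{itemize}
\item In \eqref{eq:gain}, $\theta$ occurs only in the reward bracket, whose weight is nonnegative. Hence (A2) and (A6) alone make every solution supermodular in $(\theta,g)$. This half of the theorem does not need (A4b).
\item The proof in \cite{pa} uses (A4b) when it averages the continuation value over the agent's action. The order characterizations quoted there require the averaged function to be increasing in that action.
\item If $\rho$ does not depend on $s$, then (A4b) is unnecessary for \eqref{eq:max}. Step~1 then needs monotonicity of $F_W$ and $Q_W$ only in $(s,\theta)$, and the first bracket of \eqref{eq:gain} is a nonnegative constant. This explains why the classical MDP theorem, where $a=g$, has no such condition.
\end{itemize}

\subsection{Proof of Corollary~\ref{cor}}
(i) All solutions share the same $\lambda$, which is the optimal average reward for \eqref{eq:max} and the average reward of $\pi$ for \eqref{eq:pi} \cite[Sec.~8.4]{puterman}. Let $W$ and $W'$ be fixed points of $T$. Let $K$ be the transition matrix on $\mathcal S$ induced by $\pi$, where for \eqref{eq:max} we take $\pi$ greedy for $Q_W$. Then
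\[
W-W'=TW-TW'\le K(W-W').
\]
The set on which $W-W'$ is largest is thus closed under $K$, and it equals $\mathcal S$ by (C1). So any two solutions differ by a constant, and Theorem~\ref{thm:main} gives the claim.

(ii) The monotone strategies form a nonempty compact convex set $\Pi$. For $\pi\in\Pi$, the equations $TW=W$ and $W(0)=0$ form a square linear system in $(\lambda,W)$. It is solvable by (C1), and uniquely so by the proof of (i). Its Q function $Q^\pi$ is therefore continuous in $\pi$.

Let $\pi'$ be the softmax of $Q^\pi/\tau$. By (i), the ratio
\[
\frac{\pi'(g+1|s,\theta)}{\pi'(g|s,\theta)}=\exp\frac{Q^\pi(s,\theta,g+1)-Q^\pi(s,\theta,g)}{\tau}
\]
is increasing in $(s,\theta)$. Thus $\pi'$ is MLR ordered, as also observed in \cite[Lemma~1]{pa}, and so $\pi'\in\Pi$. By Brouwer's theorem, the continuous map $\pi\mapsto\pi'$ of $\Pi$ into itself has a fixed point, which gives the required solution. \qed

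\end{document}
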